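# CQE under Full Epistemic Dependencies: The Complexity of Selecting a Censor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled Query Evaluation (CQE) under epistemic dependencies (EDs) has been based on the intersection of all optimal ground atom censors. For full EDs this intersection is safe, but querying it can be coNP-hard. We ask how hard it is to produce *some* safe censor that contains the intersection, and ideally an optimal one. We study this question for DL-Lite$_\mathcal{R}$ ontologies and full EDs, in data complexity.

If every ED is guarded or has at most one head variable, a safe censor containing the intersection is first-order definable, with no restriction on recursion. If every ED is guarded, an optimal censor is first-order definable from an order on the individual names. For frontier-guarded EDs, an optimal censor can be computed in NC. In all three classes, querying the intersection itself can be coNP-hard. The last upper bound is sharp: for a fixed policy with just one ED that is not frontier-guarded, producing any safe censor that contains the intersection is P-hard.

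## 1 Introduction

A CQE system answers queries over an ontology while enforcing a declarative protection policy. One wants it to be safe, to disclose as much as possible, and to run on a database engine through first-order (FO) rewriting.

Marconi, Ricci and Rosati [14] pursue these goals for policies made of *epistemic dependencies* (EDs) [5]. A *ground atom (GA) censor* is a set of entailed facts that can be revealed together, and it is *optimal* if it is maximal. Their *IGA semantics* answers queries over the intersection of all optimal GA censors. For full EDs, they prove that the intersection is safe and that querying it can be coNP-hard. They obtain FO rewritings by excluding unbounded recursion.

Recursion can also make the intersection very uninformative.

**Example 1.** A register may reveal that a listed company supplies another company only if it also reveals that the latter is listed:
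$$\forall x,y\,\big(K(\mathsf{Listed}(x)\land \mathsf{supplies}(x,y))\to K\,\mathsf{Listed}(y)\big).$$
Let the data consist of $\mathsf{Listed}(a_i)$ and $\mathsf{supplies}(a_i,a_{i+1})$ for $1\le i\le n$. One optimal censor hides all $\mathsf{Listed}$ facts. For each $i$, another hides $\mathsf{supplies}(a_i,a_{i+1})$ and all $\mathsf{Listed}(a_j)$ with $j>i$. The intersection is therefore empty.

Yet it is enough to hide $\mathsf{supplies}(a_n,a_{n+1})$. On every ABox, an optimal censor is obtained by hiding exactly those facts $\mathsf{supplies}(x,y)$ for which $x$ is listed and $y$ is not. This is an FO condition. ∎

We show that this behaviour extends to large classes of recursive policies. Call a function a *selector* if it maps each ABox to a GA censor containing the intersection. Every selector is safe and returns all IGA answers. A selector is *optimal* if it always returns an optimal censor. Table 1 summarizes our results.

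| Full EDs | IGA-entailment | Some selector | Some optimal selector |
|---|---|---|---|
| guarded | coNP-hard | FO | FO(<) |
| each guarded or monadic | coNP-hard | FO | NC, not always FO(<) |
| frontier-guarded | coNP-hard | NC | NC, not always FO(<) |
| arbitrary | coNP-hard [14] | P-complete | P-complete |

*Table 1. Data complexity for DL-Lite$_\mathcal{R}$. Upper bounds hold for every TBox and every policy of the class. Lower bounds hold for a fixed policy and the empty TBox. P-hardness is meant as in Theorem 1. "Monadic" means at most one head variable.*

The second row includes the coNP-hard policy of [14] and the policies used in its experiments. That hard policy even has an optimal selector definable in FO with order.

The upper bounds come from an order of decisions under which recursive rules never have to be iterated. The lower bound has to work against every choice a selector could make. It does so by constructing facts that lie in all optimal censors if a given circuit is false, and that cannot be disclosed together if it is true.

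Choosing one optimal censor greedily is a known option [7], and so is the sequential construction of one database repair under full dependencies [16]. For denial policies, FO-rewritable semantics that disclose more than the intersection have been obtained from priorities between predicates [6] and from the query history [3]. Our rank functions are related to such priorities. Optimal views for guarded Datalog ontologies, under a different notion of censor, are studied in [8].

*Checking* a repair is P-hard for full dependencies [1], even guarded ones [15]. Staworko and Chomicki [16] took the hardness of checking as evidence against the parallel *construction* of repairs. We prove the corresponding lower bound for full dependencies, and show that construction is nevertheless parallelizable for frontier-guarded ones.

Sections 2 and 3 give the background and the framework. Section 4 shows that selectors are secure. Section 5 contains the lower bounds. Section 6 presents the selection algorithm, and Section 7 derives the FO rewritings. Section 8 concludes.

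## 2 Preliminaries

We fix a finite signature of unary and binary predicates. A *fact* is a ground atom and an *ABox* is a finite set of facts. TBoxes $\mathcal T$ are expressed in DL-Lite$_\mathcal{R}$ [4], and ABoxes are assumed consistent with $\mathcal T$. We write $\mathsf{cl}_{\mathcal T}(\mathcal A)$ for the set of facts entailed by $\mathcal T\cup\mathcal A$.

We use two standard properties of DL-Lite$_\mathcal{R}$ [4].

- Entailment of unions of conjunctive queries (UCQs) is FO-rewritable. In particular, $\mathsf{cl}_{\mathcal T}(\mathcal A)$ is FO-definable in $\mathcal A$.
- A Boolean conjunctive query (CQ) follows from $\mathcal T\cup\mathcal A$ iff it maps homomorphically into $\bigcup_{\alpha\in\mathcal A}\mathsf{chase}(\alpha)$. Here $\mathsf{chase}(\alpha)$ is the chase of the single fact $\alpha$ with the positive inclusions of $\mathcal T$. Its only individuals are those of $\alpha$, and different facts receive disjoint sets of anonymous elements.

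A *program* $\Pi$ is a finite set of rules $\delta_1\land\dots\land\delta_h\to\eta$ with $h\ge1$. The head $\eta$ is either $\bot$ or an atom whose variables occur in the body. A set of facts is *closed* if it contains the head of every ground instance of a rule whose body it contains. No set of facts contains $\bot$. A program without $\bot$ is *bounded* if, for some $d$, the closure of every set of facts is reached after $d$ rounds of rule applications.

FO(<) is FO with a fixed linear order on the individual names. Its queries are in $\mathrm{AC}^0$, whereas majority is not [10]. NC denotes deterministic polylogarithmic parallel time with polynomially many processors. A vertex set of a hypergraph is *independent* if it contains no hyperedge.

**Proposition 1 (Harris [12, Thm. 1.2]).** *For each fixed $k$, a maximal independent set of a hypergraph whose hyperedges have at most $k$ vertices can be computed in NC.*

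## 3 Framework

We recall the definitions of [5, 14] for the full case. A *full ED* has the form $\forall\mathbf x\,(Kq(\mathbf x)\to K\eta)$, where $q$ is a CQ with free variables $\mathbf x$, and $\eta$ is $\bot$ or an atom with variables in $\mathbf x$. A conjunctive head abbreviates several such EDs. A theory *satisfies* the ED if it entails $\sigma(\eta)$ whenever it entails $\sigma(q)$, for every ground substitution $\sigma$ of $\mathbf x$. Throughout the paper, a *policy* $\mathcal P$ is a finite set of full EDs.

A *GA censor* of $\langle\mathcal T,\mathcal P,\mathcal A\rangle$ is a set $\mathcal C\subseteq\mathsf{cl}_{\mathcal T}(\mathcal A)$ such that $\mathcal T\cup\mathcal C$ satisfies $\mathcal P$. It is *optimal* if it is inclusion-maximal. Let $\mathcal C_{\mathsf{IGA}}(\mathcal A)$ be the intersection of the optimal GA censors. A Boolean UCQ is *IGA-entailed* if it follows from $\mathcal T\cup\mathcal C_{\mathsf{IGA}}(\mathcal A)$.

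**Definition 1 (Selector).** A *selector* for $(\mathcal T,\mathcal P)$ maps each ABox $\mathcal A$ to a GA censor $\mathcal V(\mathcal A)\supseteq\mathcal C_{\mathsf{IGA}}(\mathcal A)$. It is *optimal* if $\mathcal V(\mathcal A)$ is always an optimal GA censor. It affirms a Boolean UCQ $q$ iff $\mathcal T\cup\mathcal V(\mathcal A)\models q$.

A selector is *FO-definable* if each predicate of $\mathcal V(\mathcal A)$ is defined in $\mathcal A$ by a fixed FO formula, and similarly for FO(<). Query answering is then rewritable into the same logic: one rewrites the query with respect to $\mathcal T$ and substitutes the defining formulas for its atoms. Likewise, a selector in NC gives query answering in NC.

We borrow three notions from the study of existential rules [2]. An ED or a rule is:

- *guarded* if some body atom contains all variables of the body;
- *monadic* (or frontier-one) if its head has at most one variable;
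- *frontier-guarded* if some body atom contains all variables of the head.

Each of the first two conditions implies the third. Denials, that is, EDs with head $\bot$, are monadic.

Following [14], draw an edge from $p$ to $p'$ if these predicates occur respectively on the left and on the right of an inclusion of $\mathcal T$ or of an ED. Then $\mathcal P$ is *acyclic for $\mathcal T$* if no cycle uses an edge that comes from an ED. The next definition combines guardedness with acyclicity.

**Definition 2.** Let $\mathsf{rk}$ assign a natural number to each predicate, and hence to each atom. Write $\delta\preceq\gamma$ if $\delta=\bot$, or $\mathsf{rk}(\delta)<\mathsf{rk}(\gamma)$, or the ranks are equal and all variables of $\delta$ occur in $\gamma$.

A program is *ranked frontier-guarded* if, for some $\mathsf{rk}$, each rule with head $\eta$ has a body atom $\gamma$ with $\eta\preceq\gamma$. It is *ranked guarded* if, moreover, $\delta\preceq\gamma$ for all body atoms $\delta$ of that rule.

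A constant rank function gives back the unranked notions.

A program *represents* $(\mathcal T,\mathcal P)$ if, for every $\mathcal A$, the closed subsets of $\mathsf{cl}_{\mathcal T}(\mathcal A)$ are exactly the GA censors $\mathcal C$ with $\mathcal C=\mathsf{cl}_{\mathcal T}(\mathcal C)$. Applying $\mathsf{cl}_{\mathcal T}$ to a GA censor gives a GA censor. Hence, for a representing program, *the optimal GA censors are the maximal closed subsets of $\mathsf{cl}_{\mathcal T}(\mathcal A)$.* When $\mathcal T=\emptyset$, erasing $K$ from $\mathcal P$ gives a representing program, and we then write EDs simply as rules.

**Lemma 1.** *From $(\mathcal T,\mathcal P)$ one can compute a representing program $\Pi$ in which each rule either has a single body atom or stems from an ED. In the latter case, the rule is guarded, monadic or frontier-guarded whenever that ED is. If $\mathcal P$ is acyclic for $\mathcal T$, then $\Pi$ is ranked frontier-guarded.*

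*Proof.* First put in $\Pi$ all constant-free rules with one body atom and an atomic head that follow from the positive inclusions. Closure under these rules means $\mathcal C=\mathsf{cl}_{\mathcal T}(\mathcal C)$.

Now let $\mathcal C=\mathsf{cl}_{\mathcal T}(\mathcal C)$, and suppose $\mathcal T\cup\mathcal C\models\sigma(q)$ for an ED with body $q$ and head $\eta$. Extend $\sigma$ to a homomorphism $h$ from $q$ into $\bigcup_{\alpha\in\mathcal C}\mathsf{chase}(\alpha)$. Associate a fact $\alpha_\delta\in\mathcal C$ with each atom $\delta$ of $q$ as follows. If $h(\delta)$ has no anonymous element, let $\alpha_\delta=h(\delta)$. Otherwise, let $\alpha_\delta$ be the unique fact whose chase contains $h(\delta)$. In both cases, the individuals of $h(\delta)$ occur in $\alpha_\delta$.

The set $E$ of all $\alpha_\delta$ entails $\sigma(q)$ under the positive inclusions. Add to $\Pi$ the rule obtained from $E\to\sigma(\eta)$ by replacing the individuals that do not occur in $\mathcal P$ with distinct variables. Do this for all choices of $\mathcal C$, ED and $h$. The size of $E$ is at most that of $q$, and the same rule arises from $\mathsf{cl}_{\mathcal T}(E)$ in place of $\mathcal C$. So there are finitely many cases up to renaming, and $\Pi$ is computable.

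Closed sets are GA censors by construction. Conversely, entailment under positive inclusions is preserved by homomorphisms. Hence a GA censor $\mathcal C=\mathsf{cl}_{\mathcal T}(\mathcal C)$ satisfies all instances of the added rules.

Monadicity is clearly preserved. If an atom $\gamma$ of $q$ contains the head variables, then $\alpha_\gamma$ yields an atom with the same property. Suppose $\gamma$ contains all variables of $q$. If $h(\delta)$ has an anonymous element, that element occurs in $h(\gamma)$, so $\alpha_\delta=\alpha_\gamma$. Otherwise, the individuals of $\alpha_\delta$ occur in $\alpha_\gamma$ or in $\mathcal P$. Thus $\alpha_\gamma$ yields a guard.

In the acyclic case, let $\mathsf{rk}(p)$ be the largest number of ED-edges on a path starting at $p$. Ranks do not increase along the rules coming from $\mathcal T$. For the other rules with $\eta\ne\bot$, we have $\mathsf{rk}(\alpha_\delta)\ge\mathsf{rk}(\delta)>\mathsf{rk}(\eta)$. ∎

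## 4 Security of Selectors

The intersection is itself a selector [14, Thm. 1]. Other selectors may reveal facts that the intersection hides. They still satisfy the usual indistinguishability requirement [5, 7], even if the user knows the selector and the order on names.

**Proposition 2.** *For every selector $\mathcal V$ and every ABox $\mathcal A$, there is an ABox $\mathcal A'$ such that $\mathcal T\cup\mathcal A'$ satisfies $\mathcal P$ and $\mathcal V$ affirms the same queries on $\mathcal A$ and on $\mathcal A'$.*

*Proof.* Let $\mathcal A'=\mathcal V(\mathcal A)$. Its only optimal GA censor is $\mathsf{cl}_{\mathcal T}(\mathcal A')$. Hence $\mathcal V(\mathcal A')=\mathsf{cl}_{\mathcal T}(\mathcal A')$, which is equivalent to $\mathcal V(\mathcal A)$ under $\mathcal T$. ∎

Every full policy has an optimal selector computable in polynomial time, by the greedy method of [16]. One scans $\mathsf{cl}_{\mathcal T}(\mathcal A)$ and accepts a fact if, together with the facts accepted so far, it derives neither $\bot$ nor a fact outside $\mathsf{cl}_{\mathcal T}(\mathcal A)$. This takes one fixpoint computation per fact. The rest of the paper asks when one can do better.

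## 5 Negative Results

In this section the TBox is empty. We first check that guardedness does not make the intersection easy over unary and binary predicates. Related bounds for database dependencies appear in [15].

**Proposition 3.** *There is a guarded and monadic policy for which IGA-entailment of a fact is coNP-hard.*

*Proof.* Take the rules
$$\begin{array}{ll}
E_1(x,y)\to \mathit{Red}(x)\land \mathit{Red}(y), & W_1(x)\land E_1(x,y)\to W_1(y),\\
E_2(x,y)\to \mathit{Blue}(x)\land \mathit{Blue}(y),\qquad & W_1(x)\land J(x,y)\to W_2(y),\\
\mathit{Red}(x)\land \mathit{Blue}(x)\to\bot, & W_2(x)\land E_2(x,y)\to W_2(y).
\end{array}$$
Given a digraph with distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [9]. Let $\mathcal A$ contain $E_1(u,v)$ and $E_2(u,v)$ for every arc, the fact $J(t_1,s_2)$, and all unary facts over the vertices except $W_2(t_2)$.

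If the two paths exist, take the $E_1$-facts of the first, the $E_2$-facts of the second, their colours, and $J(t_1,s_2)$. This set is closed, and every optimal censor extending it omits $W_1(s_1)$.

Conversely, let an optimal censor $\mathcal C$ omit $W_1(s_1)$. Adding this fact derives only $W$-facts, so by maximality it derives $W_2(t_2)$. Trace this derivation back through facts outside $\mathcal C$. This gives, in $\mathcal C$, an $E_1$-walk from $s_1$ to $t_1$ and an $E_2$-walk from $s_2$ to $t_2$. The first is red and the second blue, so they are disjoint. ∎

Our main lower bound applies to all selectors, optimal or not.

**Theorem 1.** *There is a full policy in which every ED other than*
$$\forall x,y\,\big(K(\mathit{Dom}(x)\land \mathit{Dom}(y))\to K\,G(x,y)\big)$$
*is frontier-guarded, and which has the following property for the empty TBox. From a monotone circuit with given input values, one can compute in logarithmic space an ABox $\mathcal A$ and a set $S\subseteq\mathcal A$ such that:*

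*(i) if the output is true, then no GA censor contains $S$;*

*(ii) if the output is false, then every optimal GA censor contains $S$.*

*Consequently, for every selector $\mathcal V$, it is P-hard to decide, given $\mathcal A$ and $S$, whether $S\subseteq\mathcal V(\mathcal A)$. No selector is in $\mathrm{AC}^0$, and none is in NC unless $\mathrm{NC}=\mathrm P$.*

The obstacle to (ii) is that a censor may retain unjustified facts stating that a gate is true, and then discard the wires leaving that gate. We overcome it in two steps. Each piece of the circuit description is carried through its own evaluation of the circuit. It is then carried through a long sequence of further stations, and passing station $t$ requires the $t$-th piece. Any censor that could use $S$ to reach a violation must then already imply the part of $S$ that it would use.

*Proof.* We first give the construction without the restriction on the form of the EDs.

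**The circuit.** The monotone circuit value problem is P-complete [11]. Let the circuit have $n$ gates. We may assume that each non-input gate has two predecessors, possibly equal, that fan-out is at most two, and that the output gate $o$ is not an input. Put $r=21n$.

We take $r$ copies of the circuit, on individuals $[g,a]$ with $g$ a gate and $1\le a\le r$. The set $B$ contains the following binary facts within each copy:

- for an AND gate, an $L$-fact from its first predecessor to it and an $R$-fact from its second predecessor to it;
- for an OR gate, both an $L$-fact and an $R$-fact from each predecessor to it;
- an $\mathit{In}_1$-loop at each true input, an $\mathit{In}_0$-loop at each false input, and an $\mathit{Out}$-loop at $o$;
- a directed cycle of $\mathit{Cp}$-facts through all gates.

A non-input gate is true iff it has a true $L$-predecessor and a true $R$-predecessor. Enumerate $B$ as $e_0,\dots,e_{N-1}$, and note that $N\le 7nr$.

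**Edges and stations.** For each predicate, in-degrees and out-degrees in $B$ are at most two. The *sort* of a fact of $B$ consists of its predicate, its position among the facts with that predicate leaving its source, and its position among those entering its target. There are constantly many of these *base sorts*. We write $p_\lambda$ for the predicate of a base sort $\lambda$.

The *stations* are the gates together with new stations $1,\dots,N$. The gate $o$ is also called station $0$. We use individuals $[s,a]$ for all stations $s$ and $1\le a\le r$. The *edges* are:

- the members of $B$, with their base sorts;
- an edge of sort $\mathsf{next}$ from $[t,a]$ to $[t+1,a]$, for $0\le t<N$ and $1\le a\le r$;
- an edge of sort $\mathsf{ptr}_\lambda$ from $[t,1]$ to the source of $e_t$, for $0\le t<N$, where $\lambda$ is the sort of $e_t$.

Two distinct edges of the same sort have distinct sources and distinct targets. There are $N(r+2)\le r^3$ edges. Give each edge $e$ its own *address* $(a_1(e),a_2(e),a_3(e))\in\{1,\dots,r\}^3$.

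For an edge $e$ of sort $\kappa$ from $u$ to $v$, an index $i\in\{1,2,3\}$ and a station $s$, define the *slice*
$$\mathsf{sl}(e,i,s)=\{\mathit{Src}^\kappa_i(u,[s,a_i(e)]),\ \mathit{Tgt}^\kappa_i(v,[s,a_i(e)])\}.$$
Different triples $(e,i,s)$ give disjoint slices.

**The policy.** For $\mathbf z=(z_1,z_2,z_3)$, we use the abbreviations
$$\mathit{Core}_\kappa(u,v,\mathbf z)=\bigwedge_{i=1}^3\big(\mathit{Src}^\kappa_i(u,z_i)\land \mathit{Tgt}^\kappa_i(v,z_i)\big),$$
$$\mathit{Tok}_\kappa(u,v,\mathbf z,w)=\mathit{Core}_\kappa(u,v,\mathbf z)\land\bigwedge_{i=1}^3\mathit{At}(z_i,w).$$
The policy has the following rules, for all sorts $\kappa$ and all base sorts $\lambda$. Each dot stands for a triple of fresh variables.

1. $\mathit{Core}_\lambda(u,v,\mathbf z)\to p_\lambda(u,v)$.
2. $\mathit{Cp}(x,y)\land \mathit{Cp}(y,z)\to \mathit{Cp}(x,z)$, and $\mathit{Out}(x,x)\land \mathit{Out}(y,y)\to \mathit{At}(x,y)$.
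3. $\mathit{Core}_\kappa(u,v,\mathbf x)\land\bigwedge_{i=1}^3\big(\mathit{Cp}(x_i,z_i)\land \mathit{In}_1(z_i,z_i)\big)\to \mathit{Core}_\kappa(u,v,\mathbf z)$.
4. $\mathit{Core}_\kappa(u,v,\mathbf x)\land \mathit{Core}_\kappa(u,v,\mathbf y)\land\bigwedge_{i=1}^3\big(L(x_i,z_i)\land R(y_i,z_i)\big)\to \mathit{Core}_\kappa(u,v,\mathbf z)$.
5. $\mathit{Tok}_\kappa(u,v,\mathbf x,x_0)\land\bigwedge_{i=0}^3\mathit{Tok}_{\mathsf{next}}(x_i,z_i,\cdot,x_0)\land \mathit{Tok}_{\mathsf{ptr}_\lambda}(x_0,y,\cdot,x_0)\land \mathit{Tok}_\lambda(y,y',\cdot,x_0)\to \mathit{Tok}_\kappa(u,v,\mathbf z,z_0)$.

These rules do not depend on the circuit.

**The ABox.** Let $B^*$ be the closure of $B$ under rules 2. It adds all $\mathit{Cp}$-facts within each copy and all facts $\mathit{At}([0,a],[0,b])$. For $0\le t\le N$, let $U_t$ consist of all slices at station $t$ and all facts $\mathit{At}([t,a],[t,b])$. Let $U$ be the union of $B^*$, all slices, and all $U_t$. We set
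$$\mathcal A=U\setminus U_N,\qquad S=\text{the union of all slices at true input gates}.$$
Both sets are computable in logarithmic space.

Consider a match of $\mathit{Core}_\kappa(u,v,\mathbf z)$ in $U$. The edge of sort $\kappa$ leaving $u$ and the one entering $v$ have the same address, so they are the same edge $e$. The match therefore consists of three slices $\mathsf{sl}(e,i,s_i)$. In a match of $\mathit{Tok}_\kappa(u,v,\mathbf z,w)$, all three stations $s_i$ equal the station of $w$. Inspecting rule 5, we obtain:

> $(\ast)$ If an instance of rule 5 has its body in $U$, then for some $t<N$ its body lies in $U_t$ and its head lies in $U_{t+1}$. The instance moves the three slices of one edge from $t$ to $t+1$, and its body includes the three slices of $e_t$ at station $t$.

It also follows that rule 1 produces only members of $B$. Rules 3 and 4 produce slices of an edge at gates, from slices of the same edge at gates and facts of $B^*$. Hence $U$ is closed.

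**Proof of (i).** If the output is true, then some input is true. From $S$, rules 1 and 2 derive $B^*$. Rule 4 then derives all slices at all true gates, including $o$. By induction on $t$, rule 5 derives all slices at station $t$ and all facts $\mathit{At}([t,a_i(e)],[t,1])$. For $t=N$ these facts are outside $\mathcal A$, so no censor contains $S$.

**Proof of (ii).** Let the output be false and let $Y$ be an optimal censor. Let $\widehat Y\subseteq U$ be the closure of $Y\cup S$. It suffices to show that $\widehat Y\cap U_N=\emptyset$, for then $\widehat Y$ is a censor and equals $Y$. Suppose instead that $\widehat Y$ meets $U_N$.

*Claim 1. For every $0\le t<N$, some instance of rule 5 has its body contained in $\widehat Y\cap U_t$ but not contained in $Y$.*

We argue downwards, starting from the fact that $\widehat Y\setminus Y$ meets $U_N$. Take a fact of $(\widehat Y\setminus Y)\cap U_{t+1}$. It is not in $S$, so it is derived, and only rule 5 can derive it. By $(\ast)$, the body of that instance lies in $\widehat Y\cap U_t$. It is not contained in $Y$, because $Y$ is closed. In particular $\widehat Y\setminus Y$ meets $U_t$, and the induction continues.

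*Claim 2. Let $s$ be a false gate or one of $1,\dots,N$. If $\mathsf{sl}(e,i,s)\subseteq\widehat Y$, then $\mathsf{sl}(e,i,s')\subseteq Y$ for some station $s'$. If $s$ is a gate, then $s'$ can be chosen to be a gate.*

We use induction along a topological order of the gates, followed by $1,\dots,N$. If the slice is contained in $Y$, take $s'=s$. Otherwise one of its facts is derived, since the slice is disjoint from $S$. Rule 3 only reaches true inputs, so the rule used is 4 or 5. As slices are disjoint, the instance concerns the same $e$ and $i$.

For rule 4, the body contains the whole slice of $(e,i)$ at an $L$-predecessor and at an $R$-predecessor of $s$, and one of these gates is false. For rule 5, the body contains $\mathsf{sl}(e,i,s-1)$, and station $0$ is a false gate. In both cases the induction hypothesis applies. This proves Claim 2.

By Claim 1 and $(\ast)$, for each $t<N$ the three slices of $e_t$ at station $t$ lie in $\widehat Y$. By Claim 2, $Y$ contains a slice of $e_t$ for each of $i=1,2,3$. The three stations may differ, which $\mathit{Core}$ permits. Rule 1 gives $e_t\in Y$. Therefore $B^*\subseteq Y$.

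Now take the instance given by Claim 1 for $t=0$, and a fact $\alpha\notin Y$ of its body. The $\mathit{At}$-facts of $U_0$ lie in $B^*$. So $\alpha$ belongs to a slice of an edge $e$ whose three slices at $o$ all lie in $\widehat Y$. By Claim 2, $Y$ contains for each $i$ a slice of $(e,i)$ at some gate. By rule 3, $Y$ then contains all slices of $e$ at true inputs, that is, all facts of $S$ that concern $e$.

Slices of $e$ at gates are derived only from slices of $e$ at gates and from $B^*$. By induction on derivations, every fact of $\widehat Y$ in such a slice belongs to $Y$. This contradicts $\alpha\notin Y$, and (ii) follows.

**One unguarded frontier.** Split the conjunctive heads. To the body of each rule with head $p(x,y)$, add the atom $G(x,y)$. Add the rules $p(x,y)\to \mathit{Dom}(x)\land \mathit{Dom}(y)$ for all the old predicates $p$, and the rule $\mathit{Dom}(x)\land \mathit{Dom}(y)\to G(x,y)$. Only the last rule is not frontier-guarded. Add to the ABox the set $H$ of all $\mathit{Dom}$-facts and $G$-facts over the individuals of $U$.

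The old facts of a set closed under the new rules form a set closed under the old rules. Conversely, if $Y\subseteq\mathcal A$ is closed under the old rules, then $Y\cup H$ is closed under the new ones. Thus the new optimal censors are the sets $Y\cup H$ with $Y$ an old optimal censor, and (i) and (ii) persist.

**Consequences.** For every selector, the output is false iff $S\subseteq\mathcal V(\mathcal A)$. This gives P-hardness and the statement about NC.

Finally, fix polynomial-size monotone circuits for majority. Choose the enumeration of $B$ and the addresses independently of the input values. Membership of a given fact in $\mathcal A$ or in $S$ then depends on at most two input bits. A selector in $\mathrm{AC}^0$ would therefore put majority in $\mathrm{AC}^0$. ∎

For optimal selectors, FO-definability fails already without recursion.

**Proposition 4.** *(a) The denial $R(x,y)\land R(y,z)\to\bot$ has no FO(<)-definable optimal selector. (b) Some acyclic full policy has no optimal selector in $\mathrm{AC}^0$.*

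*Proof.* (a) Let $R$ be the successor relation on $a_1<\dots<a_n$, where these names lie in an interval containing no constant of the defining formula. By the Ehrenfeucht–Fraïssé theorem for linear orders [13], the formula treats all edges far from both ends alike. Keeping all of them violates the denial. Dropping three consecutive edges violates maximality.

(b) Take $R(x,y)\land R(x,z)\to E(y,z)$ and $R(x,z)\land R(y,z)\to E(x,y)$. Let $E$ be the identity relation and let $R=X\times Y$, for disjoint sets $X$ and $Y$. An optimal censor keeps a maximal matching of $R$. This matching covers $X$ iff $|X|\le|Y|$, which decides majority. ∎

## 6 Selecting an Optimal Censor without Recursion

Fix a ranked frontier-guarded program $\Pi$ representing $(\mathcal T,\mathcal P)$, whose bodies have at most $k$ atoms. Let $D=\mathsf{cl}_{\mathcal T}(\mathcal A)$.

For a fact $\alpha$, let $\mathsf{own}(\alpha)$ be the set of its individuals that do not occur in $\Pi$. Two facts are in the same *cell* if they have the same rank and the same own individuals. The *level* of a fact, and of its cell, is the pair $(\mathsf{rk}(\alpha),|\mathsf{own}(\alpha)|)$. Levels are ordered lexicographically. Definition 2 gives the following property.

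> $(\dagger)$ If $\delta\preceq\gamma$ in a rule and $\delta\neq\bot$, then in every ground instance the image of $\delta$ either has a lower level than the image of $\gamma$ or lies in the same cell.

A *block* is a nonempty set of facts of $D$ from one cell. The *trace* of a set on a cell is its intersection with that cell. The *shape* of a block is obtained by replacing its own individuals, in increasing order, with placeholders $*_1,*_2$.

The possible shapes form a finite set that does not depend on the ABox. List them as $s_1,\dots,s_m$ by increasing level and, within a level, by **decreasing** cardinality. The *index* of a block is the position of its shape in this list. Thus a block of lower level has a smaller index, and so does a proper superset of a block within its cell. Each cell has at most one block of a given shape.

> **Algorithm 1 (Select).** Let $C_0=\emptyset$. For $j=1,\dots,m$:
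>
> 1. Let the *candidates* be the blocks of shape $s_j$ whose cell contains no fact of $C_{j-1}$.
> 2. Let the *hyperedges* be the nonempty sets $W$ of at most $k$ candidates such that $C_{j-1}\cup\bigcup W$ is not closed.
> 3. Choose a maximal independent set $I_j$ of candidates, and put $C_j=C_{j-1}\cup\bigcup I_j$.
>
> Return $C_m$.

The algorithm rejects a set as soon as it is not closed, without trying to add its missing consequences. The next lemma shows that nothing is lost: every missing consequence was already ruled out in an earlier round.

**Lemma 2.** *For every $0\le j\le m$:*

*(a) $C_j$ is closed, and each of its nonempty traces is a block of index at most $j$;*

*(b) if $C'$ is closed and $C_j\subseteq C'\subseteq D$, then every nonempty trace of $C'$ with index at most $j$ is contained in $C_j$.*

*In particular, $C_m$ is an optimal GA censor.*

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

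(a) The statement on traces holds by construction. Suppose the body of a ground rule lies in $C_j$. It then lies in $C_{j-1}\cup\bigcup W$ for some $W\subseteq I_j$ with $|W|\le k$. This set is closed, by induction if $W$ is empty and by independence otherwise. So it contains the head.

(b) For traces of index less than $j$, apply the induction hypothesis. Let $X$ be a trace of $C'$ with index $j$. If $C_j$ meets the cell of $X$, its trace there is a subset of $X$ with index at most $j$. That trace must be $X$ itself, and we are done.

Otherwise $X$ is a candidate outside $I_j$. By maximality there is a hyperedge $W\subseteq I_j\cup\{X\}$. The set $F=C_{j-1}\cup\bigcup W$ is contained in $C'$ and is not closed. Take a ground rule with body in $F$ and head $\eta\notin F$. Since $C'$ is closed, $\eta$ is a fact of $C'$.

By $(\dagger)$, some body fact $\gamma$ has a higher level than $\eta$ or lies in the same cell. Let $Y$ be the trace of $F$ on the cell of $\gamma$. Its index is at most $j$. Let $Z$ be the trace of $C'$ on the cell of $\eta$. Either $Z$ has a lower level than $Y$, or $Z\supseteq Y\cup\{\eta\}\supsetneq Y$. In both cases the index of $Z$ is less than $j$. By induction $\eta\in Z\subseteq C_{j-1}\subseteq F$, a contradiction.

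For $j=m$, (a) and (b) say that $C_m$ is a maximal closed subset of $D$. ∎

**Theorem 2.** *Let $\mathcal T$ be a DL-Lite$_\mathcal{R}$ TBox and let $\mathcal P$ be a full policy that is frontier-guarded or acyclic for $\mathcal T$. Then $(\mathcal T,\mathcal P)$ has an optimal selector in NC. The same holds whenever $(\mathcal T,\mathcal P)$ is represented by a ranked frontier-guarded program.*

*Proof.* By Lemma 1 it suffices to prove the last statement. Algorithm 1 has a constant number of rounds. In each round, the candidates and hyperedges are given by tuples of individuals of bounded length, and are FO(<)-definable from $\mathcal A$ and $C_{j-1}$. The hyperedges have at most $k$ vertices. Apply Proposition 1 and Lemma 2. ∎

## 7 FO-Rewritable Classes of EDs

Call a round of Algorithm 1 *simple* if, on every ABox, each hyperedge contains a hyperedge of size one. In a simple round the maximal independent set is unique:
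$$I_j=\{X : X\text{ is a candidate and }C_{j-1}\cup X\text{ is closed}\}.$$
Closedness is a universal FO condition, and $X$ is described by at most two individuals. So a simple round turns an FO(<) definition of $C_{j-1}$ into one of $C_j$. The order is needed only for shapes with two placeholders.

**Theorem 3.** *Let $\mathcal T$ be a DL-Lite$_\mathcal{R}$ TBox and let $\mathcal P$ be a guarded full policy. Then $(\mathcal T,\mathcal P)$ has an FO(<)-definable optimal selector. The same holds whenever $(\mathcal T,\mathcal P)$ is represented by a ranked guarded program.*

*Proof.* By Lemmas 1 and 2, it suffices to show that all rounds are simple for a ranked guarded program. Let $W$ be a hyperedge of round $j$, and take a ground rule violated by $C_{j-1}\cup\bigcup W$. Its body meets $\bigcup W$, since $C_{j-1}$ is closed.

The facts of $\bigcup W$ have the level of $s_j$, and no body fact has a higher level. By $(\dagger)$, all body facts from $\bigcup W$ lie in the cell of the distinguished body atom $\gamma$. They therefore belong to a single block $X\in W$, and $\{X\}$ is a hyperedge. ∎

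The order cannot be dispensed with. Under the guarded denial $R(x,y)\land R(y,x)\to\bot$, an optimal selector must break the symmetry of $\{R(a,b),R(b,a)\}$.

**Example 2.** The coNP-hard policy of [14, Thm. 3] consists of the rule $T(x,0)\land T(x,1)\to U(0)$ and, for $\ell=1,2,3$, the rules
$$S(i)\land N(j,i)\land V_\ell(i,p)\land P_\ell(i,v)\land T(p,v)\to S(j).$$
Give $T$ rank 1 and all other predicates rank 0. The program is then ranked guarded, so this policy has an FO(<)-definable optimal selector. ∎

By Proposition 4, Theorem 3 does not extend to all monadic EDs. If we only ask for a selector, however, we can allow them and also drop the order. For a program $\Pi$, let $\Pi_2$ be the set of its rules that have two distinct head variables.

**Theorem 4.** *Let $\mathcal T$ be a DL-Lite$_\mathcal{R}$ TBox and let $\mathcal P$ be a full policy in which each ED is guarded or monadic. Then $(\mathcal T,\mathcal P)$ has an FO-definable selector. The same holds whenever $(\mathcal T,\mathcal P)$ is represented by a frontier-guarded program $\Pi$ for which $\Pi_2$ is bounded.*

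*Proof.* We first reduce the first statement to the second. Lemma 1 gives a frontier-guarded program in which all rules of $\Pi_2$ are guarded. Since predicates are at most binary, such a rule has no variables besides its two head variables. A $\Pi_2$-derivation of a fact thus uses only facts over the individuals of that fact and of $\Pi$. There are boundedly many of these, so $\Pi_2$ is bounded.

Now let $\Pi$ be as in the second statement, and let $d$ rounds suffice for $\Pi_2$. We use the constant rank function.

*Step 1: an optimal choice on the small cells.* Let $D_1$ be the set of facts of $D$ with at most one own individual. Run Algorithm 1 through the shapes with at most one placeholder, and call the result $M$. We show that these rounds are simple, so that $M$ is FO-definable without order.

A shape without placeholders has at most one candidate. For a shape with one placeholder, write $X_a$ for the candidate with own individual $a$. Let $W$ be a hyperedge, and take a ground rule with head $\eta$ that is violated by $C_{j-1}\cup\bigcup W$. By frontier-guardedness, $\eta$ has at most one own individual.

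If $\eta$ has an own individual $a$ with $X_a\in W$, choose this $a$. Otherwise choose any $a$ with $X_a\in W$. Let $h$ send the own individuals of all blocks of $W$ to $a$ and fix all other individuals. Then $h$ fixes $\eta$ and maps every block of $W$ onto $X_a$. It also fixes $C_{j-1}$, whose facts have at most one own individual and avoid the cells of the candidates. The image of the ground rule under $h$ is thus violated by $C_{j-1}\cup X_a$. So $\{X_a\}$ is a hyperedge.

By Lemma 2, $M$ is closed, and every closed $C'$ with $M\subseteq C'\subseteq D$ satisfies $C'\cap D_1=M$.

*Step 2: intersecting the remaining choices.* Let $\mathcal V(\mathcal A)$ be the intersection of the optimal GA censors that contain $M$. This is an intersection of a nonempty family of closed sets, so it is closed. It contains $\mathcal C_{\mathsf{IGA}}(\mathcal A)$. Hence $\mathcal V$ is a selector. To define it in FO, we adapt the bounded-conflict argument of [14].

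Call $Z\subseteq D$ *admissible* if $M\cup Z$ is contained in a closed subset of $D$. Let $Z^+$ be the closure of $M\cup Z$ under $\Pi_2$. We claim that $Z$ is admissible iff

- $Z^+\subseteq D$, and
- every ground rule of $\Pi\setminus\Pi_2$ with body in $Z^+$ has its head in $M$.

If both conditions hold, then $Z^+$ is a closed subset of $D$. Conversely, a closed $C'\subseteq D$ that contains $M\cup Z$ also contains $Z^+$, and the heads in question lie in $C'\cap D_1=M$. This proves the claim.

A failure of these conditions involves at most $k$ facts of $Z^+$. Each of them is derived from at most $k^d$ facts of $M\cup Z$. So every minimal inadmissible set has at most $k^{d+1}$ elements.

A fact $\alpha\in D$ belongs to $\mathcal V(\mathcal A)$ iff $Z\cup\{\alpha\}$ is admissible for every admissible $Z$. If this fails for some $Z$, a minimal inadmissible subset of $Z\cup\{\alpha\}$ contains $\alpha$. It therefore suffices to consider sets $Z$ with fewer than $k^{d+1}$ elements. An FO formula can quantify over such sets, define $Z^+$ by unfolding $d$ rounds, and test the two conditions. ∎

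**Remark.** Step 2 also works with $M=\emptyset$ and with $\Pi_2$ replaced by all rules of $\Pi$ other than denials, provided these rules are bounded. It then shows that the intersection itself is FO-definable, in line with [14, Thm. 4].

That theorem assumes instead that $\mathcal T$ and $\mathcal P$, read as ordinary tuple-generating dependencies, are UCQ-rewritable. This assumption is too weak in general, because ordinary dependencies also fire on anonymous elements. Take $\mathcal T=\{A\sqsubseteq\exists S\}$ and the EDs
$$K(A(x)\land R(x,y))\to KA(y),\qquad K(S(x,z)\land R(u,v))\to KA(v),$$
with all variables universally quantified. As ordinary dependencies they have a chase of depth at most three, so they are UCQ-rewritable. On ABoxes without $S$-facts, however, the second ED never applies. A fact $A(a)$ of such an ABox is IGA-entailed iff $A$ holds at every individual reachable from $a$ along $R$. This is not FO-definable. Both EDs are monadic, so Theorem 4 still provides an FO-definable selector.

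## 8 Conclusions

For full EDs over DL-Lite$_\mathcal{R}$, a CQE system can give all IGA answers safely without computing the intersection. FO rewriting suffices for any mixture of guarded and monadic EDs. For guarded EDs, it even yields an optimal censor once names can be compared. Frontier-guarded EDs admit optimal censors in NC, and a single further ED can make every selector P-hard.

Lemma 2 and the proofs of Theorems 2 and 3 for ranked programs work for predicates of any fixed arity, using more placeholders. They thus also construct subset repairs of databases under full dependencies and denials. In particular, for guarded full dependencies a repair is FO(<)-definable, although recognizing repairs can be P-hard [15].

We leave open whether every frontier-guarded full policy has an FO-definable selector. EDs with existential heads are outside our results. Finally, the rewritings can be large in the size of the policy, and we have not evaluated them experimentally.

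## References

1. Afrati, F.N., Kolaitis, P.G.: Repair checking in inconsistent databases: Algorithms and complexity. In: Proc. of ICDT (2009)
2. Baget, J., Leclère, M., Mugnier, M., Salvat, E.: On rules with existential variables: Walking the decidability line. Artificial Intelligence 175(9–10), 1620–1654 (2011)
3. Bonatti, P.A., Cima, G., Lembo, D., Marconi, L., Rosati, R., Sauro, L., Savo, D.F.: Controlled query evaluation in OWL 2 QL: A "longest honeymoon" approach. In: Proc. of ISWC (2022)
4. Calvanese, D., De Giacomo, G., Lembo, D., Lenzerini, M., Rosati, R.: Tractable reasoning and efficient query answering in description logics: The DL-Lite family. J. of Automated Reasoning 39(3), 385–429 (2007)
5. Cima, G., Lembo, D., Marconi, L., Rosati, R., Savo, D.F.: Enhancing controlled query evaluation through epistemic policies. In: Proc. of IJCAI, 3307–3314 (2024)
6. Cima, G., Lembo, D., Marconi, L., Rosati, R., Savo, D.F.: Indistinguishability in controlled query evaluation over prioritized description logic ontologies. J. of Web Semantics 84, 100841 (2025)
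7. Cima, G., Lembo, D., Rosati, R., Savo, D.F.: CQE in description logics through instance indistinguishability (extended version). arXiv:2004.11870 (2020)
8. Cuenca Grau, B., Kharlamov, E., Kostylev, E.V., Zheleznyakov, D.: Controlled query evaluation for Datalog and OWL 2 profile ontologies. arXiv:1504.06529 (2015)
9. Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theoretical Computer Science 10, 111–121 (1980)
10. Furst, M., Saxe, J.B., Sipser, M.: Parity, circuits, and the polynomial-time hierarchy. Mathematical Systems Theory 17, 13–27 (1984)
11. Goldschlager, L.M.: The monotone and planar circuit value problems are log space complete for P. SIGACT News 9(2), 25–29 (1977)
12. Harris, D.G.: Derandomized concentration bounds for polynomials, and hypergraph maximal independent set. In: Proc. of SODA (2018). Extended version: arXiv:1609.06156
13. Libkin, L.: Elements of Finite Model Theory. Springer (2004)
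14. Marconi, L., Ricci, F., Rosati, R.: CQE under epistemic dependencies: Algorithms and experiments (extended version). arXiv preprint (July 2025)
15. Marconi, L., Rosati, R.: Consistent query answering for existential rules with closed predicates. arXiv:2401.05743 (2024)
16. Staworko, S., Chomicki, J.: Consistent query answers in the presence of universal constraints. Information Systems 35(1), 1–22 (2010). arXiv:0809.1551
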